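# PREDICTABLE BANDWIDTHS IN NONPARAMETRIC HAZARD RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimators of a hazard rate in which each failure has its own bandwidth, chosen from the history that precedes it. The kernel is any fixed, compactly supported probability density of bounded variation, and the data may be randomly right censored. For hazard rates that are bounded away from zero and infinity and lie in a Sobolev ball of integer order $\beta$, we find the exact asymptotic minimax mean integrated square error of these estimators on an interior interval. If the kernel has mass to the left of the origin, it is the Pinsker bound, which no estimator can improve. If it has none, it is the Pinsker bound with $n$ replaced by $n/(2\beta+2)$, which no real-time estimator can improve. The second bound is attained for every $\beta$ by one automatic rule that switches between two bandwidths.

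*Key words and phrases.* Censoring, hazard rate estimation, minimax risk, predictable process, real-time estimation, variable bandwidth.

## 1. Introduction.

Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics of $n$ independent lifetimes with hazard rate $\lambda$. A variable bandwidth estimator of $\lambda$ gives each failure a window of its own,

$$\hat\lambda(x)=\sum_{i=1}^n\frac{K_{h_i}(x-X_{(i)})}{n-i+1},\qquad K_h(x)=h^{-1}K(x/h).\tag{1}$$

When $K$ is a probability density, the estimate is nonnegative. Equal bandwidths give the estimator of Watson and Leadbetter (1964), with mean square error of order $n^{-4/5}$ for symmetric $K$. Bagkavos and Patil [3], following Abramson (1982) and Hall and Marron (1988), took $h_i$ proportional to $\lambda(X_{(i)})^{-1/2}$ and obtained the order $n^{-8/9}$. They found that a pilot estimate of $\lambda$ preserves this rate but inflates the variance. They left open censoring and the automatic choice of bandwidth.

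Their pilot uses failures on both sides of $X_{(i)}$. This puts the estimator outside the martingale theory by which censoring is usually handled (Ramlau-Hansen, 1983; Andersen et al., 1993), since that theory needs predictable integrands. A predictable bandwidth is fixed when the failure occurs and is never revised. If the kernel also vanishes to the left of the origin, the estimate at time $x$ is available at time $x$, as monitoring requires.

We ask how accurate (1) can be when the bandwidths are predictable but otherwise arbitrary. We allow independent censoring and measure square error on an interior interval. The hazard rate is bounded away from zero and infinity and has $\beta$ square integrable derivatives, where $\beta$ is any positive integer. For compactly supported kernels of bounded variation, the answer depends on only one feature of the kernel.

- If $K$ has mass to the left of the origin, as every symmetric kernel does, predictable bandwidths attain the minimax risk over all estimators, including its constant. The rule that does so uses the parameters of the smoothness class.
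- If $K$ has no such mass, they attain the minimax risk over all real-time estimators. This equals the unrestricted minimax risk for a sample $2\beta+2$ times smaller.
- For either kind of kernel, the real-time bound is attained with no knowledge of the smoothness or of the censoring, by a rule that uses only the bandwidths $n^{-1/2}$ and $1/\log n$.

For densities, Jones, McKay and Hu (1994) refined the square root law to give bias of order six. Giné and Sang (2010) proved that data-based versions attain the optimal uniform rates for smoothness four and six. These results concern rates, and their pilots use the whole sample. For hazard rates, Berg et al. (2007) reduce bias with signed kernels, and Breuil and Kaakaï (2025) select bandwidths for associated kernels. The unrestricted minimax constant is that of Pinsker (1980). Efromovich (2016) established it for hazard rates and attained it with series estimators. What is new in our first result is that (1) attains it, with a prescribed nonnegative kernel and predictable bandwidths.

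For real-time estimation, Khasminskii and Liptser (2002) obtained optimal rates in regression, and Qin et al. (2026) relate a recursive intensity estimator to the square root law. In Gaussian noise the link between filtering error and information is classical (Yovits and Jackson, 1955; Duncan, 1970), and minimax problems of this kind were studied by Golubev and Pinsker (1984) and No and Weissman (2014). Our real-time constant is the one this theory suggests, and we claim no priority for its Gaussian analogue. We know of no earlier exact real-time bound for hazard rates. The proofs borrow the integral of Bode (1945), the exponential weights of Vovk (1990) and the queueing recursion of Lindley (1952).

The minimax risks are determined in Section 2, and the automatic rule is constructed in Section 3. Section 4 gives examples. Lemmas are proved in the appendix.

## 2. Predictable bandwidth estimator and mean square error analysis.

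We observe $Z_i=\min(X_i,C_i)$ and the indicator of $X_i\le C_i$. The censoring times $C_i$ are independent, have distribution function $G$, and are independent of the lifetimes. Complete data correspond to $C_i=\infty$.

Let $N(t)$ count the observed failures up to time $t$, let $Y(t)=\#\{i:Z_i\ge t\}$, and let $\mathcal F_t$ be the observed history. Write

$$\Lambda(t)=\int_0^t\lambda,\qquad y_\lambda(t)=\mathbb P(Z_1\ge t),\qquad A(t)=\int_0^t\frac{dN}{Y},\qquad M(t)=N(t)-\int_0^tY\lambda .$$

Thus $A$ is the Nelson–Aalen estimator and $M$ is a martingale.

Fix $0<a<b<T$. A *rule* is a positive predictable process $\sigma$, and its estimator is

$$\hat\lambda_\sigma(x)=\int_0^TK_{\sigma(u)}(x-u)\,dA(u).\tag{2}$$

For complete data this is (1), restricted to failures in $[0,T]$. The risk of an estimator $\tilde\lambda$ is

$$R(\tilde\lambda,\lambda)=\mathbb E\int_a^b(\tilde\lambda-\lambda)^2 .$$

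We call $\tilde\lambda$ a *real-time* estimator if $\tilde\lambda(x)$ is $\mathcal F_x$-measurable for every $x$. We call $K$ *causal* if it vanishes on $(-\infty,0)$. In that case (2) is a real-time estimator.

Fix $0<m<\bar m$, an integer $\beta\ge1$, and $Q,V>0$. Let $\Sigma$ be the class of hazard rates that have an absolutely continuous derivative of order $\beta-1$ on $[0,T]$ and satisfy

$$m\le\lambda\le\bar m\ \text{ on }[0,T],\qquad \int_0^T(\lambda^{(\beta)})^2\le Q,\qquad V(\lambda):=\int_a^b\frac{\lambda}{y_\lambda}\le V .$$

We use the following conditions.

**A.1** $K$ is a right continuous probability density of bounded variation that vanishes outside $[-1,1]$.

**A.2** $G$ is continuous and $G(T)<1$.

**A.3** $V=V(\lambda_*)$ for some constant hazard rate $\lambda_*\in(m,\bar m)$.

Condition A.3 makes the bound $V$ attainable and is needed only for lower bounds. Define

$$\rho_n(\gamma)=\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\left(\frac{\gamma V}{\pi n}\right)^{\frac{2\beta}{2\beta+1}},\qquad \gamma_1=2\beta,\qquad \gamma_2=\frac{\beta}{\beta+1}.$$

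Then $\rho_n(\gamma_2)$ is the Pinsker bound, and $\gamma_1/\gamma_2=2\beta+2$.

**Theorem 2.1.** *Assume A.1–A.3 and let $n\to\infty$.*

*(i) If $K$ is causal, then*

$$\inf_\sigma\sup_{\lambda\in\Sigma}R(\hat\lambda_\sigma,\lambda)\sim\inf_{\tilde\lambda\ \text{real-time}}\ \sup_{\lambda\in\Sigma}R(\tilde\lambda,\lambda)\sim\rho_n(\gamma_1).$$

*(ii) If $K$ is not causal, then, with the second infimum taken over all estimators,*

$$\inf_\sigma\sup_{\lambda\in\Sigma}R(\hat\lambda_\sigma,\lambda)\sim\inf_{\tilde\lambda}\sup_{\lambda\in\Sigma}R(\tilde\lambda,\lambda)\sim\rho_n(\gamma_2).$$

Before the proof we fix notation and describe the device behind both upper bounds. Put

$$s=n^{-1/2},\qquad H=c=1/\log n,\qquad I=[t_0,t_1]=[a-H,\,b+H],$$

and take $n$ large. Here $s$ and $H$ are bandwidths, while $c$ is a level of hazard. We write $\|\cdot\|_D$ for the norm of $L^2(D)$ and $\delta$ for the unit mass at zero. For any function $k$, put $k_h=h^{-1}k(\cdot/h)$ and $k*dF=\int k(\cdot-u)\,dF(u)$.

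Let $\mathcal H$ be the class of absolutely continuous $\lambda$ with $m\le\lambda\le\bar m$ on $[0,T]$ and $\int_0^T\lambda'^2\le L$. By the interpolation inequality for derivatives, $\Sigma\subset\mathcal H$ for some $L$. Constants $C$ and order symbols are uniform over the class in question.

Put

$$y_*=e^{-\bar mT}\{1-G(T)\},\qquad \xi(t)=\int_0^t\mathbf 1\{Y\ge ny_*/2\}\,\frac{dM}{Y}.$$

By Lemma A.1 there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)=O(n^{-4})$, on which $Y(T)\ge ny_*/2$, $A=\Lambda+\xi$ on $[0,T]$, and

$$|\xi(t)-\xi(t')|\le C\left\{\sqrt{\frac{|t-t'|\log n}{n}}+\frac{\log n}{n}\right\},\qquad t,t'\in[0,T].\tag{3}$$

Every rule constructed below satisfies $s\le\sigma\le H$. Since $A(T)\le1+\log n$, its estimator is at most $C\sqrt n\log n$. Hence $\mathcal G^c$ contributes $O(n^{-2})$ to its risk.

*The allocation rule.* Suppose that we are given bandwidths $s_0,\dots,s_J\in[s,H]$ and bounded nonnegative predictable processes $g_0,\dots,g_J$ on $I$. We try to supply Nelson–Aalen mass to the bandwidth $s_j$ at rate $g_j$. Let

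$$d_j(t)=\int_{t_0}^tg_j-\{\text{mass of }dA\text{ assigned to }j\text{ in }(t_0,t]\}$$

be the amount owed to $j$. A failure at $t\in(t_0,t_1]$ is assigned to the first $j$ with $d_j(t-)\ge1/Y(t)$, and receives the bandwidth $s_j$. If there is no such $j$, or if $t\notin(t_0,t_1]$, it receives the bandwidth $H$. The resulting process $\sigma$ is predictable, because $d_j(t-)$ and $Y(t)$ are.

Lemma A.2 shows that on $\mathcal G$, provided $\sum_jg_j\le\lambda-c/2$ on $I$,

$$\Big\|\hat\lambda_\sigma-\sum_jK_{s_j}*g_j-K_H*\Big(dA-\sum_jg_j\,dt\Big)\Big\|_{[a,b]}\le C\,\frac{\log^2n}{\sqrt n}.\tag{4}$$

*Proof of Theorem 2.1.* **Lower bounds.** It suffices to bound the second infimum in each part. We may restrict attention to estimators with values in $[m,\bar m]$. In case (i) put $\gamma=\gamma_1$ and $\psi(x)=x^{-2\beta}-1$. In case (ii) put $\gamma=\gamma_2$ and $\psi(x)=x^{-\beta}-1$. In both cases

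$$\int_0^1x^{2\beta}\psi(x)\,dx=\frac{\gamma}{2\beta+1}.\tag{5}$$

Fix $\varepsilon\in(0,1)$, a constant $\lambda_0\in(m,\lambda_*)$, and a partition of $[a,b]$ into blocks $B_i$ of length $\Delta$. Let $v_i=\min_{B_i}\lambda_0/y_{\lambda_0}$ and $V'=\Delta\sum_iv_i$. Define $\Omega$ and $q$ by

$$\gamma V'\Omega^{2\beta+1}=(1-\varepsilon)(2\beta+1)\pi nQ,\qquad q=\lceil\Omega\Delta/\pi\rceil .$$

On $B_i$ take the span of the first $q+\beta$ trigonometric functions of period $\Delta$. Impose the $\beta$ linear conditions that the derivatives of orders $0,\dots,\beta-1$ vanish at the endpoints. Diagonalize the form $\int(\phi^{(\beta)})^2$ on the resulting subspace. By Cauchy's interlacing theorem we obtain orthonormal functions $\phi_{i1},\dots,\phi_{iq}$ whose $\beta$-th derivatives are orthogonal and satisfy

$$\mu_k:=\int(\phi_{ik}^{(\beta)})^2\le\{\pi(k+\beta)/\Delta\}^{2\beta}.$$

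Extend these functions by zero, and consider the prior

$$\lambda=\lambda_0+\sum_i\sum_{k<q}\theta_{ik}\phi_{ik},\qquad \tau_{ik}^2=\frac{v_i}{n}\,\psi(k/q).$$

The variables $\theta_{ik}/\tau_{ik}$ are independent. They have a common smooth, compactly supported density with second moment at most $1$ and Fisher information at most $1+\varepsilon$. A smooth truncation of the normal density provides one.

We check that the prior concentrates on $\Sigma$. Since $n\asymp q^{2\beta+1}$, each $\mu_k\theta_{ik}^2$ is $O(1/q)$, and so is $\sum\theta_{ik}^2$. Thus $u=\lambda-\lambda_0$ has $\|u^{(\beta)}\|_{[a,b]}=O(1)$ and $\|u\|_{[a,b]}\to0$. Poincaré's inequality then gives

$$\sup u^2\le2\|u\|_{[a,b]}\|u'\|_{[a,b]}\to0$$

uniformly on the support of the prior. As $V(\lambda_0)<V$, the conditions $m\le\lambda\le\bar m$ and $V(\lambda)\le V$ hold for large $n$. By (5), the mean of $\int(\lambda^{(\beta)})^2=\sum\mu_k\theta_{ik}^2$ is at most $\{1-\varepsilon+o(1)\}Q$. Hoeffding's inequality shows that $\lambda\notin\Sigma$ with probability at most $e^{-q/C}$. The maximum risk is therefore at least the Bayes risk minus $Ce^{-q/C}$.

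Fix a block, condition on the coefficients of the other blocks, and write $\phi=(\phi_{ik})_{k<q}$ as a column vector. The score of the data $\mathcal F_t$ is $\int_0^t(\phi/\lambda)\,dM$. For large $n$ its covariance matrix satisfies

$$n\int_0^t\phi\phi^{\mathsf T}\frac{y_\lambda}{\lambda}\le(1+\varepsilon)\frac n{v_i}\int_0^t\phi\phi^{\mathsf T}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a linear function $w^{\mathsf T}\theta$ from below by $w^{\mathsf T}(\bar{\mathcal I}+\mathcal J)^{-1}w$. Here $\bar{\mathcal I}$ is the average information matrix of the data and $\mathcal J$ is that of the prior. So, in case (i), the Bayes risk at $t\in B_i$ is at least

$$\frac{\phi(t)^{\mathsf T}D_t^{-1}\phi(t)}{1+\varepsilon},\qquad D_t=\operatorname{diag}(\tau_{ik}^{-2})+\frac n{v_i}\int_0^t\phi\phi^{\mathsf T}.$$

Now $\frac{d}{dt}\log\det D_t=(n/v_i)\,\phi^{\mathsf T}D_t^{-1}\phi$. By orthonormality,

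$$\int_{B_i}\phi^{\mathsf T}D_t^{-1}\phi\,dt=\frac{v_i}{n}\sum_{k<q}\log\{1+\psi(k/q)\}\sim\frac{\gamma_1v_iq}{n}.$$

In case (ii) all the data are available, so $D_T$ replaces $D_t$. The integral becomes

$$\operatorname{tr}D_T^{-1}=\frac{v_i}{n}\sum_{k<q}\{1-(k/q)^\beta\}\sim\frac{\gamma_2v_iq}{n}.$$

In either case, summing over blocks shows that the Bayes risk is at least

$$\frac{1+o(1)}{1+\varepsilon}\,\frac{\gamma V'\Omega}{\pi n}=\frac{1+o(1)}{1+\varepsilon}\,(1-\varepsilon)^{\frac1{2\beta+1}}\Big(\frac{V'}{V}\Big)^{\frac{2\beta}{2\beta+1}}\rho_n(\gamma).$$

Letting $\varepsilon\to0$, $\Delta\to0$ and $\lambda_0\to\lambda_*$ proves both lower bounds.

**Upper bounds.** The upper bound in (i) is contained in Theorem 3.2, whose proof does not use the present theorem. We prove the one in (ii).

Fix $\varepsilon>0$. Lemma A.5 gives numbers $\alpha_1,\dots,\alpha_J>0$ and functions $k^0,\Gamma^1,\dots,\Gamma^J\in C_c^\infty(0,\infty)$ such that $\delta-k^0$ and every $\Gamma^j$ annihilate polynomials of degree at most $\beta$. By the same lemma and Lemma A.3, the kernel

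$$k=k^0+\sum_{j=1}^JK_{\alpha_j}*\Gamma^j$$

satisfies, for a suitable $h\asymp n^{-1/(2\beta+1)}$,

$$\sup_\Sigma\mathbb E\|k_h*dA-\lambda\|_I^2\le\{(1+\varepsilon)^2+o(1)\}\rho_n(\gamma_2).\tag{6}$$

Apply the allocation rule with $s_0=s$, with $s_j=\alpha_jh$ for $j\ge1$, and with the rates

$$g_0=\{k^0_h*dA-(J+1)c\}_+,\qquad g_j=\{c+\Gamma^j_h*dA\}_+ .$$

These are predictable because $k^0$ and the $\Gamma^j$ are supported in $(0,\infty)$.

Work on $\mathcal G$. By (3) and the bound $|\lambda(t)-\lambda(t')|\le\sqrt{L|t-t'|}$, the functions $k_h^0*dA-\lambda$ and $\Gamma_h^j*dA$ are uniformly

$$O\Big(\sqrt h+\sqrt{\log n/(nh)}\Big)=o(c)$$

on $I$. So the positive parts have no effect, and $\sum_j g_j\le\lambda-c/2$.

The moment conditions give $\delta-k^0-\sum_j\Gamma^j=\ell^{(\beta+1)}$, where $\ell$ and $w=\ell^{(\beta)}$ are bounded and have compact support. Consequently

$$dA-\sum_jg_j\,dt=c\,dt+dF,\qquad F=h\,w_h*dA .$$

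The multiples of $c$ cancel in (4). With $\tilde g=k^0_h*dA$ we obtain

$$\|\hat\lambda_\sigma-k_h*dA\|_{[a,b]}\le\|K_s*\tilde g-\tilde g\|_{[a,b]}+\|K_H*dF\|_{[a,b]}+C\frac{\log^2n}{\sqrt n}.\tag{7}$$

The first term on the right is at most $s\|\tilde g'\|_I$. Since $\tilde g'=k_h^0*\lambda'+(k_h^0)'*d\xi$, Lemma A.1 gives

$$\mathbb E\,\mathbf 1_{\mathcal G}\|\tilde g'\|_I^2\le C\{1+(nh^3)^{-1}\}=O(1).$$

By (14) in the appendix, the second term is at most $C\|F\|_I/H$. Also

$$F=h^{\beta+1}\ell_h*\lambda^{(\beta)}+h\,w_h*d\xi,$$

so that $\mathbb E\,\mathbf 1_{\mathcal G}\|F\|_I^2\le C(h^{2\beta+2}+h/n)=O(h^{2\beta+2})$.

The right side of (7) therefore has mean square $o(h^{2\beta})=o(\rho_n(\gamma_2))$ on $\mathcal G$. Combining this with (6) and letting $\varepsilon\to0$ completes the proof. □

**Remark 2.1.** *The two lower bounds come from the same matrix $D_t$. An estimator that may wait for all the data is limited by a trace, and a real-time estimator by a log determinant.*

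**Remark 2.2.** *In part (ii) no bandwidth depends on the future. The estimate at $x$ is nevertheless corrected by later failures, whose windows reach back over $x$. Any amount of kernel mass to the left of the origin is enough for this, although the speed of convergence may depend on it.*

## 3. Adaptive estimation.

We now show that two bandwidths are enough to compete with any finite list of predictable estimators $f_1,\dots,f_p$. The rule is built on $I$ in four steps.

1. Let $r(t)=\{A(t-)-A((t-s)-)\}/s$. Let $\bar f_k(t)$ be the point of $[r(t)-c/8,\ r(t)+c/8]$ nearest to $f_k(t)$.

2. With $\eta=n/\log n$, define
$$\mathcal L_k(t)=\int_{t_0}^t\bar f_k^{\,2}\,du-2\int_{(t_0,t]}\bar f_k\,dA,\qquad w_k(t)=\frac{e^{-\eta\mathcal L_k(t-)}}{\sum_le^{-\eta\mathcal L_l(t-)}},\qquad f=\sum_kw_k\bar f_k .$$

3. Define $g$ and $U$ by the linear equations
$$g(t)=f(t)+H^{-2}U(t-),\qquad U(t)=A(t)-A(t_0)-\int_{t_0}^tg .\tag{8}$$

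4. Apply the allocation rule with $J=0$, $s_0=s$ and $g_0=(g-c)_+$.

The resulting process $\sigma$ takes only the values $n^{-1/2}$ and $1/\log n$. Its construction does not involve $K$, $G$, $m$, $\bar m$ or $L$.

**Theorem 3.1.** *Assume A.1 and A.2. There are $C$ and $n_0$, not depending on the list, such that for $n\ge n_0$ and all $\lambda\in\mathcal H$,*

$$R(\hat\lambda_\sigma,\lambda)^{1/2}\le\Big(1+\frac C{\log n}\Big)\min_{k\le p}\big\{\mathbb E\|f_k-\lambda\|_I^2\big\}^{1/2}+C\,\frac{\log^2n+\sqrt{\log n\,\log p}}{\sqrt n}.$$

*Proof.* We first compare $f$ with the list, and then $\hat\lambda_\sigma$ with $f$.

On $\mathcal G$, (3) gives $|r-\lambda|\le Cn^{-1/4}\sqrt{\log n}\le c/16$ on $I$. Hence, with $e=f-\lambda$,

$$|\bar f_k-\lambda|\le|f_k-\lambda|\quad\text{and}\quad|e|\le3c/16\qquad\text{on }\mathcal G.\tag{9}$$

The set $\{t:Y(t)\ge ny_*/2\}$ is an interval $[0,\zeta]$, where $\zeta$ is a stopping time. Put

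$$\nu=\sum_kw_k(\bar f_k-f)^2,\qquad \Phi=\log\Big(\frac1p\sum_ke^{-\eta\mathcal L_k}\Big).$$

Between failures, $\Phi'=-\eta(f^2+\nu)$. At a failure in $I\cap[0,\zeta]$ we have $2\eta|\bar f_k-f|/Y\le1$ for large $n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the jump of $\Phi$ there is

$$\log\sum_kw_ke^{2\eta\bar f_k/Y}\le\frac{2\eta f}{Y}+\frac{4\eta^2\nu}{Y^2}.$$

Also $\Phi(t_0)=0$ and $\Phi\ge-\eta\mathcal L_k-\log p$. With all integrals taken over $(t_0,t_1]\cap[0,\zeta]$, it follows that

$$\int(f^2+\nu)\,dt-\int\Big(2f+\frac{4\eta\nu}{Y}\Big)dA\le\int\bar f_k^{\,2}\,dt-2\int\bar f_k\,dA+\frac{\log p}{\eta}.$$

On this range $dA=\lambda\,dt+d\xi$. The integrands are bounded and predictable, so the integrals against $d\xi$ have mean zero. For large $n$ we have $4\eta\lambda/Y\le1$, so the terms in $\nu$ have nonnegative total mean. Adding $\int\lambda^2$ to both sides gives

$$\mathbb E\int e^2\le\mathbb E\int(\bar f_k-\lambda)^2+\frac{\log p}{\eta}.$$

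Using (9) on $\mathcal G$ and $|\bar f_k|\le C\sqrt n\log n$ elsewhere, we obtain

$$\mathbb E\,\mathbf 1_{\mathcal G}\|e\|_I^2\le\mathbb E\|f_k-\lambda\|_I^2+\frac{\log n\,\log p}{n}+\frac C{n^2}.\tag{10}$$

Next let $W(t)=H^{-2}\exp(-t/H^2)\mathbf 1\{t\ge0\}$, and regard $e$ and $d\xi$ as zero outside $I$. Solving (8) on $\mathcal G$ gives, almost everywhere on $I$,

$$U=H^2(W*d\xi-W*e),\qquad g-\lambda=e-W*e+W*d\xi.\tag{11}$$

By (3), $\sup|W*d\xi|\le CH^{-2}\sqrt{\log n/n}=o(c)$. Together with (9), this gives $|g-\lambda|\le c/2$. Therefore $g_0=g-c\le\lambda-c/2$, and (4) becomes

$$\|\hat\lambda_\sigma-K_s*g-K_H*dU\|_{[a,b]}\le C\frac{\log^2n}{\sqrt n}.\tag{12}$$

Put $S=\|e\|_I+\|W*d\xi\|_I$. The Fourier transform of $\delta-W$ is $i\omega H^2/(1+i\omega H^2)$, whose modulus is at most one. So (11) gives

$$\|g-\lambda\|_I\le S,\qquad \|U\|_I\le H^2S.$$

Convolution with the probability density $K_s$ does not increase $L^2$ norms. With (14) this yields

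$$\|K_s*g-\lambda\|_{[a,b]}\le S+s\sqrt L,\qquad \|K_H*dU\|_{[a,b]}\le CHS.\tag{13}$$

Finally, Lemma A.1 gives $\mathbb E\|W*d\xi\|_I^2\le C\log^2n/n$. The theorem follows from (10), (12), (13) and Minkowski's inequality. □

A suitable list turns this comparison into a fully automatic procedure.

**Theorem 3.2.** *There are rules $\sigma_n$, depending only on $n$, $a$ and $b$ and taking only the values $n^{-1/2}$ and $1/\log n$, with the following property. Under A.1 and A.2, for every integer $\beta\ge1$, all $Q,V>0$ and all $0<m<\bar m$,*

$$\sup_{\lambda\in\Sigma}R(\hat\lambda_{\sigma_n},\lambda)\le\{1+o(1)\}\rho_n(\gamma_1).$$

*Proof.* Enumerate as $k^1,k^2,\dots$ the kernels of Lemma A.4, for all $\beta\ge1$ and $\varepsilon=1,\frac12,\frac13,\dots$. Apply Theorem 3.1 to the $p=n^2$ predictable estimators

$$f_{jl}(t)=\int_{[0,t)}k^j_{1/l}(t-u)\,dA(u),\qquad 1\le j,l\le n .$$

Given $\Sigma$ and one of these $\varepsilon$, choose the corresponding $j$ and take $l=\lceil\Omega_n(\gamma_1)\rceil$, with $\Omega_n$ as in Lemma A.3. For large $n$ this pair is in the list, and that lemma gives

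$$\sup_\Sigma\mathbb E\|f_{jl}-\lambda\|_I^2\le\{(1+\varepsilon)^2+o(1)\}\rho_n(\gamma_1).$$

The last term in Theorem 3.1 is $O(n^{-1/2}\log^2n)=o(\rho_n(\gamma_1)^{1/2})$. Since $\varepsilon$ may be arbitrarily small, the result follows. □

**Remark 3.1.** *For a causal kernel, under A.1–A.3, the automatic rule is asymptotically minimax among all real-time estimators. For a symmetric kernel it attains the optimal rate $n^{-2\beta/(2\beta+1)}$, with a constant at most $(2\beta+2)^{2\beta/(2\beta+1)}$ times the unrestricted optimum.*

## 4. Examples.

Consider first the setting of [3], with complete data and $\beta=4$. Then $V(\lambda)=e^{\Lambda(b)}-e^{\Lambda(a)}$. With the Epanechnikov or biweight kernel, the least maximum risk of (2) is asymptotically

$$(9Q)^{1/9}\left(\frac{4V}{5\pi n}\right)^{8/9}.$$

Neither a pilot based on the whole sample nor a signed kernel can lower this constant. A real-time estimator needs ten times as many observations to match it. The table gives the cost of real-time estimation for small $\beta$.

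| $\beta$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Factor in sample size | 4 | 6 | 8 | 10 |
| Factor in risk | 2.52 | 4.19 | 5.94 | 7.74 |

The automatic rule also obeys the square root law on average. Fix $a\le t'<t\le b$. On $\mathcal G$, the Nelson–Aalen mass in $(t',t]$ that receives the bandwidth $H$ is

$$c(t-t')+U(t)-U(t')+d_0(t)-d_0(t').$$

Here $|U|\le cH^2$ by (9) and (11), and $d_0=O(\log^2n/n)$ by Lemma A.2. Hence

$$\frac{\int_{(t',t]}\sigma^2\,dA}{\int_{(t',t]}dA}\sim cH^2\,\frac{t-t'}{\Lambda(t)-\Lambda(t')}.$$

So the root mean square bandwidth on an interval is asymptotically proportional to the average hazard there, raised to the power $-1/2$.

## 5. Conclusions.

Under A.1–A.3, the best that a variable bandwidth estimator with predictable bandwidths can do is determined by whether its kernel reaches into the past. If it does, neither predictability nor nonnegativity of the kernel has any asymptotic minimax cost. If it does not, the cost is a factor $2\beta+2$ in sample size, and every real-time estimator must pay it. Theorem 3.2 provides the treatment of censoring and the automatic choice of bandwidths asked for in [3], for a rule different from theirs.

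For kernels that are not causal, we have not shown that the smaller constant can be attained without knowing $\beta$, $Q$ and $V$. We have not treated the endpoints of the observation period, or hazard rates that vanish. The results are asymptotic, with logarithmic factors in the remainders, and we make no claim about samples of moderate size.

## Appendix A. Lemmas.

**Lemma A.1** (The event $\mathcal G$)**.** *Assume A.2. Uniformly over $\mathcal H$, there is an event $\mathcal G$ with the properties stated in Section 2. Moreover, uniformly for $t\le T$,*

$$\frac{d}{dt}\mathbb E\langle\xi\rangle_t=\{1+o(1)\}\frac{\lambda(t)}{ny_\lambda(t)}.$$

*In particular, with $d\xi$ restricted to $[0,T]$ or a subinterval, $\mathbb E\|k*d\xi\|_{\mathbb R}^2\le C\|k\|_{\mathbb R}^2/n$ for every nonrandom $k$.*

*Proof.* The variable $Y(t)$ is binomial with success probability $y_\lambda(t)\ge y_*$. So $\mathbb P\{Y(T)<ny_*/2\}\le e^{-ny_*^2/2}$. Also

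$$d\langle\xi\rangle_t=\lambda\,\mathbf 1\{Y\ge ny_*/2\}\,Y^{-1}dt.$$

The formula for its mean follows from Chebyshev's inequality, because $n\mathbf 1\{Y\ge ny_*/2\}/Y\le2/y_*$. The last assertion is then the martingale isometry.

Bernstein's inequality states that a martingale increment with jumps at most $B$ and predictable variation at most $v$ exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2xB+2v)\}$; see van de Geer (1995). For $\xi(t)-\xi(t')$ we may take $B=2/(ny_*)$ and $v=\bar mB|t-t'|$. For large $C$, a union bound gives (3) on the grid $\{jT/n\}$, outside an event of probability $O(n^{-4})$.

Let $\mathcal G$ be the event that this holds and that $Y(T)\ge ny_*/2$. On $\mathcal G$ we have $\xi=A-\Lambda$. Since $A$ is nondecreasing and $\Lambda$ is Lipschitz, (3) extends to all $t,t'$ with a larger $C$. □

**Lemma A.2** (Equation (4))**.** *Assume A.1 and A.2, and fix $J$. On $\mathcal G$, if $\sum_jg_j\le\lambda-c/2$ almost everywhere on $I$, then $0\le d_j\le C\log^2n/n$ on $I$, and (4) holds.*

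*Proof.* The rule never makes $d_j$ negative. Given $t\in I$, let $t'$ be the last failure in $(t_0,t]$ that was assigned to no $j$, or $t_0$ if there is none. Then $\sum_jd_j(t')\le(J+1)/Y(T)\le C/n$. Every failure in $(t',t]$ was assigned, so

$$\sum_jd_j(t)\le\frac Cn+\int_{t'}^t\sum_jg_j-\{A(t)-A(t')\}\le\frac Cn-\frac c2(t-t')+|\xi(t)-\xi(t')|.$$

Insert (3) and maximize over $t-t'$. The result is at most $C\log n/(nc)=C\log^2n/n$.

For a function $F$ of bounded variation on $I$ and $h\le H$, integration by parts gives $K_h*dF(x)=\int F(x-u)\,dK_h(u)$ for almost every $x\in[a,b]$. By Minkowski's inequality,

$$\|K_h*dF\|_{[a,b]}\le\frac{\mathrm{TV}(K)}{h}\,\|F\|_I,\tag{14}$$

where $\mathrm{TV}(K)$ is the total variation of $K$.

Failures outside $I$ do not affect the estimate on $(a,b)$. The measure assigned to $j$ is $g_j\,dt-dd_j$. So the function in (4) equals $\sum_j(K_H-K_{s_j})*dd_j$. Now apply (14), recalling that $s_j\ge n^{-1/2}$. □

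For the remaining lemmas, write $k^\wedge(\omega)=\int e^{-i\omega t}k(t)\,dt$. Call a bounded, compactly supported real function $k$ *$\varepsilon$-optimal for $\gamma$* if

$$|1-k^\wedge(\omega)|\le(1+\varepsilon)|\omega|^\beta\ \text{ for all }\omega,\qquad \int k^2\le(1+\varepsilon)\frac{2\beta\gamma}{(2\beta+1)\pi}.$$

**Lemma A.3** (Risk of a linear estimator)**.** *Assume A.2, and let $k$ be $\varepsilon$-optimal for $\gamma$. Put*

$$\Omega_n(\gamma)=\{(2\beta+1)\pi nQ/(\gamma V)\}^{1/(2\beta+1)}.$$

*If $h\,\Omega_n(\gamma)\to1$, then*

$$\sup_\Sigma\mathbb E\|k_h*dA-\lambda\|_I^2\le\{(1+\varepsilon)^2+o(1)\}\rho_n(\gamma).$$

*Proof.* The event $\mathcal G^c$ contributes $O(n^{-2})$. On $\mathcal G$ the error is $(k_h*\lambda-\lambda)+k_h*d\xi$. The first term is nonrandom and the second has mean zero, so it suffices to add their mean squares.

The measure $\delta-k$ annihilates polynomials of degree less than $\beta$. So it equals $\ell^{(\beta)}$, where $\ell$ has compact support and $|\ell^\wedge|\le1+\varepsilon$. For large $n$ we have, on $I$,

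$$\lambda-k_h*\lambda=h^\beta\,\ell_h*(\lambda^{(\beta)}\mathbf 1_{[0,T]}).$$

By Plancherel's theorem its squared norm is at most $(1+\varepsilon)^2Qh^{2\beta}$.

On $I$, the function $k_h*d\xi$ involves only an interval that shrinks to $[a,b]$. Lemma A.1 therefore gives

$$\mathbb E\|k_h*d\xi\|_I^2\le\frac{V+o(1)}{nh}\int k^2 .$$

With $\Omega=\Omega_n(\gamma)$, the two terms are combined by the identity

$$Q\Omega^{-2\beta}+\frac{2\beta\gamma}{(2\beta+1)\pi}\,\frac{V\Omega}{n}=\frac{\gamma V\Omega}{\pi n}=\rho_n(\gamma).\qquad\square$$

**Lemma A.4** (Real-time kernels)**.** *For every integer $\beta\ge1$ and every $\varepsilon>0$, some function supported in $[0,\infty)$ is $\varepsilon$-optimal for $\gamma_1$.*

*Proof.* Let $u(\omega)=\min(1,\omega^{-2\beta})$ and $x=(1+\omega^2)^{-1}$. The quantity $\{x^{-\beta}u(\omega)-1\}/x$ extends to a continuous function of $x\in[0,1]$. Approximate it within $\varepsilon'<1/2$ by a polynomial $P$, and put $\tilde u=x^\beta\{1+xP(x)\}$. Since $x^{-\beta}u\ge1$,

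$$|\tilde u/u-1|\le\frac{\varepsilon'}{1+\omega^2}.\tag{15}$$

The function $\tilde u$ is rational, even and positive. Factorizing its numerator gives

$$\tilde u(\omega)=\left|\frac{p(i\omega)}{(1+i\omega)^{\beta+j}}\right|^2,$$

where $p$ is a real monic polynomial of some degree $j$ with all its roots in $\operatorname{Re}z<0$.

Let $\ell$ be the function on $[0,\infty)$ with Laplace transform $p(z)/(1+z)^{\beta+j}$. Put

$$\Psi(z)=\frac{z^\beta p(z)}{(1+z)^{\beta+j}}.$$

Then $\ell^{(\beta)}=\delta-k$, where $k$ has Laplace transform $1-\Psi$. On $(0,\infty)$, both $\ell$ and $k$ are polynomials multiplied by $e^{-t}$. By (15), $|\ell^\wedge|^2\le1+\varepsilon'$.

The function $1-\Psi+\log\Psi$ is analytic in $\operatorname{Re}z>0$, is $O(|z|^{-2})$ at infinity, and has only a logarithmic singularity at the origin. Its integral along the imaginary axis is therefore zero. This is Bode's integral. Since $|1-\Psi|^2=|\Psi|^2-1+2\operatorname{Re}(1-\Psi)$, it gives

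$$\int k^2=\frac1{2\pi}\int\big\{|\Psi(i\omega)|^2-1-\log|\Psi(i\omega)|^2\big\}\,d\omega .$$

Now $|\Psi(i\omega)|^2=\omega^{2\beta}\tilde u(\omega)$. By (15), the right side differs by $O(\varepsilon')$ from

$$\frac1\pi\int_0^1(\omega^{2\beta}-1-2\beta\log\omega)\,d\omega=\frac{4\beta^2}{(2\beta+1)\pi}=\frac{2\beta\gamma_1}{(2\beta+1)\pi}.$$

To obtain compact support, replace $\ell(t)$ by $\ell(t)\chi(t/R)$, where $\chi\in C_c^\infty$ equals one near zero. As $R\to\infty$, the change in $\ell^\wedge$ tends to zero uniformly, and the change in $k=\delta-\ell^{(\beta)}$ tends to zero in $L^2$. Take $\varepsilon'$ small and then $R$ large. □

**Lemma A.5** (Kernels that reach into the past)**.** *Let $K$ satisfy A.1 and not be causal, and let $\varepsilon>0$. There are $\alpha_1,\dots,\alpha_J>0$ and $k^0,\Gamma^1,\dots,\Gamma^J\in C_c^\infty(0,\infty)$ such that $\delta-k^0$ and every $\Gamma^j$ annihilate polynomials of degree at most $\beta$, and*

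$$k=k^0+\sum_jK_{\alpha_j}*\Gamma^j$$

*is $\varepsilon$-optimal for $\gamma_2$.*

*Proof.* We use the following theorem of Nyman (1950); see also Dales (2000, Section 4.7). A closed subspace of $L^1(0,\infty)$ that is invariant under right translations is the whole space if two conditions hold. Its elements must not all vanish on a common interval $(0,t)$, and their Laplace transforms must have no common zero in $\operatorname{Re}z\ge0$.

Let $-\varrho<0$ be the left endpoint of the support of $K$, and let $R>0$. The functions $K_\alpha(\cdot-R)$ with $0<\alpha\le R/\varrho$ are supported in $[0,\infty)$. For $\alpha=R/\varrho$ the support begins at zero. At any fixed $z$, their Laplace transforms tend to $e^{-Rz}\ne0$ as $\alpha\to0$. So their right translates span a dense subspace of $L^1(0,\infty)$. Shifting back by $R$ and letting $R\to\infty$, we conclude that

$$\operatorname{span}\{K_\alpha(\cdot-u):\alpha>0,\ u\ge0\}\ \text{ is dense in }L^1(\mathbb R).\tag{16}$$

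Choose any $k^0\in C_c^\infty(0,\infty)$ with integral one and vanishing moments of orders $1,\dots,\beta$. Note that

$$\frac1{2\pi}\int(1-|\omega|^\beta)_+^2\,d\omega=\frac{2\beta\gamma_2}{(2\beta+1)\pi}.$$

We can therefore choose a real function $k^*$ such that $\int(k^*)^2$ is at most $1+\varepsilon/2$ times this number, and whose Fourier transform is smooth, even and compactly supported, equals one near zero, and lies between $(1-|\omega|^\beta)_+$ and $1$. The transform of $k^*-k^0$ vanishes to order $\beta+1$ at zero. Hence $k^*-k^0=\mu^{(\beta+1)}$ for a Schwartz function $\mu$.

Take a probability density $\varphi\in C_c^\infty(0,\infty)$ concentrated near zero. Then use (16) to choose

$$\tilde\mu=\sum_jc_jK_{\alpha_j}(\cdot-u_j),\qquad u_j\ge0,$$

close to $\mu$ in $L^1$. Put

$$D=\tilde\mu*\varphi-\mu=(\tilde\mu-\mu)*\varphi+(\mu*\varphi-\mu).$$

By Young's inequality, choosing first $\varphi$ and then $\tilde\mu$ makes both $\int|D'|$ and $\int(D^{(\beta+1)})^2$ as small as we wish.

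Set $\Gamma^j=c_j\varphi^{(\beta+1)}(\cdot-u_j)$. These functions have the required supports and moments, and $k-k^*=D^{(\beta+1)}$. So $k$ is close to $k^*$ in $L^2$, and

$$|1-k^\wedge(\omega)|\le|\omega|^\beta\Big(1+\int|D'|\Big).$$

Thus $k$ is $\varepsilon$-optimal for $\gamma_2$. □
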